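# The Exact Price of the Single-Server Policy for Replica Placement in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two policies for placing identical replicas on the internal nodes of a tree. Under *Upwards*, each client is served by one of its ancestors. Under *Multiple*, its requests may be shared among several ancestors. Benoit, Rehn and Robert conjectured that *Upwards* never needs more than twice as many replicas as *Multiple*.

We determine the worst-case ratio exactly, over all instances that admit an *Upwards* solution and in which each node has at most $\Delta\ge 2$ non-client children. The ratio is $\Delta$ with server capacities only, and remains $\Delta$ with bandwidth constraints. It is $\Delta+3/2$ with QoS constraints, and $\Delta+2$ with both.

With server capacities only, we show that $\Delta$ is also the best polynomial-time approximation ratio for *Upwards* when a valid solution is supplied, unless P = NP. In the same setting, we give the exact number of extra replicas needed in the worst case when *Upwards* has larger servers and client sizes are bounded.

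**Key-words:** replica placement, tree networks, access policy, worst-case ratio, inapproximability.

## 1 Introduction

We study replica placement in a fixed distribution tree. Clients sit at the leaves and issue known numbers of requests. An internal node that receives a replica becomes a server, and may handle up to $W$ requests from its subtree. The goal is to serve every client with few replicas. Quality of Service (QoS) constraints may limit how far a request travels, and bandwidth constraints may limit the traffic on a link.

Benoit, Rehn and Robert [1] introduced two access policies for this problem. *Upwards* gives each client a single server on its path to the root, whereas *Multiple* lets a client use several. They exhibited homogeneous instances on which the ratio of the two optimal costs tends to 2, and conjectured that no instance is worse [1, Section 3.3]. They also suggested that bandwidth constraints might increase the advantage of *Multiple*. Benoit [3] later established the factor 2 for a class of instances.

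Our first objective is to find how far the example of [1] can be improved. The answer depends on the largest number $\Delta\ge2$ of non-client children of a node, and is given in Table 1. The conjectured factor is correct for $\Delta=2$ without QoS, and in no other case of the table. Bandwidth constraints alone leave the worst case unchanged, but they increase it when QoS constraints are present.

| | No bandwidth constraints | Bandwidth constraints |
|---|---|---|
| **No QoS** | $\Delta$ | $\Delta$ |
| **QoS** | $\Delta+3/2$ | $\Delta+2$ |

*Table 1: Supremum of the ratio Upwards/Multiple, with identical servers, over instances that have an Upwards solution.*

Our second objective is to find how good a heuristic for *Upwards* can be, with server capacities only. Deciding whether a solution exists is already NP-complete, by the reduction in [1, Section 4.2], so we assume that one is supplied. If the optimum is $k$, a simple procedure reaches $\Delta(k-1)+1$ replicas. We prove that guaranteeing one replica fewer is NP-hard, for every $k\ge2$.

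Section 2 fixes the model. Section 3 builds the examples for Table 1, and Section 4 proves that they cannot be improved. Section 5 contains the complexity results. Section 6 extends the comparison to larger servers and smaller clients. Earlier work is discussed in Section 7, and Section 8 concludes.

## 2 Framework

### 2.1 Definitions and notations

The leaves of the tree are the *clients*. The word *node* always means an internal vertex, and $\mathcal N$ is the set of nodes. Only nodes can hold replicas. Each node has at most $\Delta\ge2$ children in $\mathcal N$, and any number of client children.

- **Clients.** Client $i$ issues a positive integer number $r_i$ of requests. We write $r(X)$ for the total of a set $X$ of clients, and $L$ for the total of all clients.
- **Nodes.** The *load* $w_v$ of a node is the number of requests it serves, and $w(X)=\sum_{v\in X}w_v$. A node is a *server* if its load is positive, and is *idle* otherwise.
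- **Links.** The *flow* $f_v$ is the number of requests crossing the link from $v$ to its parent. The flow of the root is 0.

In an *Upwards* solution, the *bundle* of a server is the set of clients it serves.

### 2.2 Problem instances

The first constraint below is always present. The other two are optional.

- **Server capacity.** Every node satisfies $w_v\le W$.
- **QoS.** Client $i$ may only use nodes within distance $q_i$. These nodes form an initial segment $P_i$ of the path from its parent to the root. Our upper bounds use only this property, and our examples measure distance in hops.
- **Bandwidth.** Each link has an upper bound on its flow.

An instance is *feasible* if it has an *Upwards* solution. We then write $U$ and $M$ for the minimum numbers of servers under *Upwards* and *Multiple*. Clearly $L/W\le M\le U$.

**Theorem 1.** *For each $\Delta\ge2$ and each choice of constraints, the supremum of $U/M$ over feasible instances is the value in Table 1.*

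The next two sections prove this theorem.

## 3 *Multiple* versus *Upwards*

In the examples, a *tooth* is a node with a client child issuing one request. It has no other child unless we say so. *Multiple* will serve these small clients higher in the tree, while *Upwards* will need a replica on every tooth.

### 3.1 With server capacities only

Let $k\ge2$, $T=(\Delta-1)(k-1)$ and $W=3T$. Take a path $s_1,\dots,s_k$ with root $s_k$.

- Node $s_1$ has two clients with $2T$ requests each.
- Node $s_2$ has one client with $T$ requests and $k-2$ clients with $W$ requests each.
- Each of $s_2,\dots,s_k$ has $\Delta-1$ teeth as children.

Here $L=kW$. Under *Multiple*, the root serves the $T$ clients of the teeth, and $s_1$ serves $W$ requests. All remaining requests can use any of $s_2,\dots,s_k$, and they fill these nodes exactly. Hence $M=k$.

Under *Upwards*, $s_1$ serves at most one client. The other clients attached to the path then bring at least $(k-1)W$ requests to $s_2,\dots,s_k$. So $s_1$ must be used, the rest of the path is saturated, and every tooth is a server. Such a solution exists: put $2T$ requests on $s_1$, put $2T+T$ on $s_2$, and put one client of size $W$ on each remaining path node. Therefore
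$$U=k+T=\Delta(k-1)+1,$$
and $U/M$ tends to $\Delta$. This also covers bandwidth constraints, by taking large bandwidths.

### 3.2 With QoS constraints

Let $W=2k(\Delta+1)+1$. A gadget consists of a node $v$ with two children $s$ and $s'$. Each of $s$ and $s'$ has the following children:

- a large client, with $W$ requests and no QoS limit;
- a client with one request;
- $\Delta$ teeth.

Every client with one request has $q_i=2$, so it can only use its parent or its grandparent.

We chain $k$ gadgets, making the node $v$ of each gadget a child of a tooth of the preceding one. The first $v$ is a child of the root. The root also has a client with one request.

Under *Multiple*, each node $s$ or $s'$ serves its $\Delta+1$ nearby unit clients and $W-\Delta-1$ requests of its large client. The root serves the remaining $2k(\Delta+1)+1=W$ requests. Thus $M\le2k+1$.

Under *Upwards*, we show from the top down that every node of a gadget serves a client of that gadget. The root serves its own client. By induction, no node above the current gadget has room for one of its large clients.

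Suppose the large client of $s$ is served at $v$. Then the large client of $s'$ is served at $s'$, and the unit client of $s'$ has nowhere to go. The symmetric case is also impossible. So the large clients fill $s$ and $s'$, which forces the unit clients onto $v$ and the teeth.

This assignment is valid. Hence $U=k(2\Delta+3)+1$, and the supremum of $U/M$ is at least $\Delta+3/2$.

### 3.3 With QoS and bandwidth constraints

Remove $s'$ and its subtree from the gadget. Chain $k$ such gadgets as before, now using the first $v$ as the root. Let $W=k(\Delta+1)+1$, and give bandwidth $W-1$ to every link between two nodes. Client links are unconstrained.

Under *Multiple*, each $s$ acts as before, and the root serves the remaining $W-1$ requests. No link between nodes carries more than $k(\Delta+1)$ requests, so $M\le k+1$.

Under *Upwards*, a large client cannot cross the link above $s$, so it fills $s$. The unit clients are again forced onto $v$ and the teeth, and this assignment is valid. Hence $U=k(\Delta+2)$, and the supremum is at least $\Delta+2$.

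## 4 Proofs of optimality

Throughout this section we rescale so that $W=1$. We fix an optimal *Multiple* solution with server set $S$, so that $L\le|S|=M$.

### 4.1 With bandwidth constraints

**Proposition 1.** *Every feasible instance without QoS constraints satisfies $U\le\Delta M$.*

We will cut the tree into regions, and compare the two solutions inside each region.

List the nodes by non-decreasing depth. Among the *Upwards* solutions with $U$ servers, choose one whose flow vector $(f_v)$ is lexicographically smallest. Let $w'_v$ and $f'_v$ be the loads and flows of the *Multiple* solution, and put $x_v=f'_v-f_v$. Flow conservation gives
$$x_v=\sum_{c\in\mathcal N\text{ child of }v}x_c+w_v-w'_v. \tag{1}$$

The *track* $\Pi(v)$ of a server $v$ is the path that starts at $v$ and proceeds from a node $u$ to its parent as long as $x_u\ge w_v$. It is well defined because $x=0$ at the root. Moving the bundle of $v$ along its track violates no bandwidth, since the increased flows are at most those of *Multiple*.

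Call a server *light* if its load is at most $1/2$, and *heavy* otherwise.

**Lemma 1.** *Let $v$ be light and $u\in\Pi(v)$.*

*(a) If $u\ne v$ is a server, then $w_u+w_v>1$. In particular, $u$ is heavy.*

*(b) If $u$ is not heavy, then $f_u=0$.*

*Proof.* If (a) failed, moving the bundle of $v$ to $u$ would save a server.

In (b), either $u=v$ or $u$ is idle. Suppose that a client $i$ crosses the link above $u$ and is served at $z$. First move the bundle of $v$ to $u$. If $r_i+w_v\le1$, also move $i$ down to $u$. Otherwise $r_i>w_v$, and we exchange $i$ with the bundle, which goes to $z$.

The result is valid and has at most $U$ servers. The flow $f_u$ has decreased, and flows have increased only at nodes deeper than $u$. This contradicts our choice. ∎

Order the servers by non-decreasing load, breaking ties arbitrarily. If $u$ lies on some track, let $\omega(u)$ be the first server whose track contains $u$.

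The *stop* of a light server $v$ is the first node $u\in\Pi(v)$ with $\omega(u)\ne v$. If there is no such node, the stop is the last node of $\Pi(v)$.

A node $t$ is a *head* if $f_t=0$ and no track continues from $t$ to its parent. The root is a head.

**Lemma 2.**

*(a) If the stop $u$ of a light server $v$ is not heavy, then $u$ is a head and $\omega(u)=v$.*

*(b) A heavy server is the stop of at most $\Delta-1$ light servers.*

*Proof.* (a) Suppose that $\omega(u)=v'\ne v$. Then $v'$ is light, and $u$ is idle by Lemma 1(a). The node $c$ preceding $u$ on $\Pi(v)$ has $\omega(c)=v$, so it does not lie on $\Pi(v')$. The two tracks therefore enter $u$ from different children. Both bundles can be moved to $u$ along disjoint links, which saves a server, a contradiction.

Hence $\omega(u)=v$, and $\Pi(v)$ ends at $u$. Every other track through $u$ belongs to a server of load at least $w_v$, so it also ends there. Finally, $f_u=0$ by Lemma 1(b).

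(b) A light server $v$ that stops at a heavy server $u$ enters it from a child $c$ with $\omega(c)=v$. Distinct such servers thus use distinct children.

Suppose there are $\Delta$ of them, $v_1,\dots,v_\Delta$, so that they use all the children of $u$ in $\mathcal N$. The server $\omega(u)$ is light, and its track enters through one of these children. It is therefore one of the $v_a$, say $v_1$. By the definition of a stop, $\Pi(v_1)$ ends at $u$, so $x_u<w_{v_1}$. But (1) and Lemma 1(a) give
$$x_u\ge w_{v_1}+w_{v_2}+w_u-1>w_{v_1}. \qquad ∎$$

*Proof of Proposition 1.* Cut the link above every head. This divides $\mathcal N$ into *regions*, and no track leaves its region.

Let $Y$ be a region containing a server, and let $t$ be its head. Some track contains $t$. This is clear if $t$ is a server. Otherwise all children of $t$ in $\mathcal N$ have flow 0. One of them belongs to $Y$ and is not a head, so a track continues from it to $t$.

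Call $\ell=\omega(t)$ the *leader* of $Y$. Its track ends at $t$, so $x_t<w_\ell$. Every head $c$ immediately below $Y$ has $x_c=f'_c\ge0$. Summing (1) over $Y$, and writing $k=|S\cap Y|$, we obtain
$$w(Y)-w_\ell<k. \tag{2}$$

By Lemma 2(a), every light server of $Y$ other than $\ell$ stops at a heavy server. Let $\mu$ be the number of these heavy stops. The leader is not one of them: a light track through a heavy leader would continue to $t$, contradicting $\ell=\omega(t)$. Let $p$ be the number of remaining heavy servers of $Y$, excluding $\ell$.

Pair each of the $\mu$ stops with a light non-leader that stops there. Each pair has load above 1, so (2) gives $\mu+p/2<k$. Thus $2\mu+p\le2k-1$ and $\mu\le k-1$. By Lemma 2(b), the number of servers in $Y$ is at most
$$1+\Delta\mu+p\le 2k+(\Delta-2)(k-1)\le\Delta k.$$
Summing over the regions completes the proof. ∎

### 4.2 With QoS and bandwidth constraints

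With QoS constraints, a bundle cannot always move towards the root. We move clients towards $S$ instead. The following two tools are used here and in Section 4.3.

**Canonical solutions.** Choose a *home* $h(i)\in S\cap P_i$ for each client. In an *Upwards* solution, a client is *late* if it is served strictly above its home, and *early* if it is served strictly below. Let $d_i$ be the number of links between its server and its home, and put
$$\Lambda=\sum_{i\text{ late}}r_id_i,\qquad \Gamma=\sum_{i\text{ early}}r_id_i.$$
A *canonical* solution minimizes $\Lambda$ and, subject to this, minimizes $\Gamma$. It suffices to bound the number $n$ of its servers.

**Thresholds.** For $0<\tau<1/2$, call a server *full* if $w_v>1-\tau$, *thin* if $w_v\le\tau$, and *medium* otherwise. Denote these three sets by $A$, $B$ and $D$, respectively. Any node that is not full has room for the bundle of a thin server.

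Take $\tau$ uniformly at random. A node of load $w\le1/2$ is never full, and is medium with probability $2w$. A node of load $w>1/2$ is full with probability $2w-1$, and medium otherwise. Hence, for every fixed $X\subseteq\mathcal N$,
$$\mathbb E\left[\,|A\cap X|+\tfrac12|D\cap X|\,\right]=w(X). \tag{3}$$

A *block* is a connected component of $A$. Its *children* are the nodes outside it whose parent is inside it. A block $K$ has at most $(\Delta-1)|K|+1$ children, and therefore at most $(\Delta-1)|K|+2$ neighbors in $\mathcal N$.

**Proposition 2.** *Every feasible instance satisfies $U\le(\Delta+2)M$.*

Let $h(i)$ be the **lowest** node of $S\cap P_i$. Fix a canonical solution and a threshold $\tau$.

Suppose that a thin server $v$ has a late client $i$. All nodes from $h(i)$ up to $v$, excluding $v$, are full, since otherwise moving $i$ down would decrease $\Lambda$. So $v$ is adjacent to a block meeting $S$.

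Call a thin server *loose* if it is outside $S$, has no late client, and is not a child of a block meeting $S$. Every thin server outside $S$ is either loose or adjacent to such a block.

**Lemma 3.** *Let $v$ be loose.*

*(a) No late client crosses the link above $v$.*

*(b) The node $v$ is a child of a block disjoint from $S$, and this block has a child that is not loose.*

*Proof.* All clients of $v$ are early. Their common home $h$ is the nearest ancestor of $v$ in $S$. Since $v$ is loose, the path from its parent to $h$ contains a node that is not full. Let $u$ be the lowest one.

(a) Suppose that a late client $i$ crosses the link and is served at $z$. Move $i$ to $v$. If this overloads $v$, then $r_i>w_v$, and we move the former bundle of $v$ to the lower of $z$ and $u$.

That node has room, either because $i$ has left it or because it is not full. It is not above $h$, so the clients of the bundle respect QoS and are not late. The additional links they use have just been vacated by $i$. The new solution is valid and has smaller $\Lambda$, a contradiction.

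(b) Moving the bundle of $v$ to $u$ respects capacities and QoS, preserves $\Lambda$, and decreases $\Gamma$. It must therefore violate the bandwidth above some node $y\ne u$ on the path from $v$ to $u$.

The clients below $y$ whose home is strictly above $y$ cross this link entirely in the *Multiple* solution. So they fit on it together, and they include the bundle of $v$. Hence the link is also crossed by a client $i$ whose home lies in the subtree of $y$.

This client is late, so $y\ne v$ by (a). Thus $y$ and the parent of $v$ lie in a common block $K$, which is disjoint from $S$ because $v$ is loose. The path from $h(i)$ to $y$ enters $K$ from one of its children. Client $i$ crosses the link above that child, which is therefore not loose, by (a). ∎

*Proof of Proposition 2.* By Lemma 3(b), every loose server is a child of a block $K$ disjoint from $S$, and such a block has at most $(\Delta-1)|K|$ loose children. There are at most $|A\cap S|$ blocks meeting $S$. Consequently,
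$$|B\setminus S|\le(\Delta-1)|A|+2|A\cap S|.$$
Since $|A\cap S|+|B\cap S|\le M$, we get
$$n\le(\Delta+1)|A|+|D|+M\le(\Delta+1)\left(|A|+\tfrac12|D|\right)+M.$$
This holds for every $\tau$. By (3), $n\le(\Delta+1)L+M\le(\Delta+2)M$. ∎

### 4.3 With QoS constraints

**Proposition 3.** *Every feasible instance without bandwidth constraints satisfies $U\le(\Delta+3/2)M$.*

This time, let $h(i)$ be the **highest** node of $S\cap P_i$, and fix a canonical solution.

The example of Section 3.3 surrounds a saturated server with $\Delta+1$ almost empty ones. We first show that this cannot happen here.

A *star* consists of a *center* $s\in S$, its parent, and $\Delta$ children in $\mathcal N$. These $\Delta+1$ neighbors must be servers outside $S$, each of load less than $1/2$, and all their clients must have home $s$. Distinct stars are disjoint, and the definition does not involve $\tau$.

**Lemma 4.** *Every star has total load greater than $3/2$.*

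*Proof.* Let $v$ be the parent and $z_1,\dots,z_\Delta$ the children of the center $s$. The clients of $v$ are late. Each is a child of $s$, since a client below $z_a$ could be moved to $z_a$, decreasing $\Lambda$.

Divide the bundle of $s$ into the following sets:

- $F$, the children of $s$ whose home is $s$;
- $G$, the other children of $s$, whose homes are above $v$;
- $C_a$, the clients below $z_a$, for $1\le a\le\Delta$.

The clients in $F$ and those of $v$ can use no node of $S$ except $s$. Hence $r(F)+w_v\le1$.

Move $G$ to $v$, the former bundle of $v$ to $s$, and each $C_a$ to $z_a$. This respects QoS, decreases $\Lambda$, and overloads neither $s$ nor $v$. It must therefore overload some $z_a$:
$$r(C_a)+w_{z_a}>1.$$
There is only one such index $a$, because it satisfies $r(C_a)>1/2$.

Now also move the former bundle of $z_a$ to its home $s$. The value of $\Lambda$ is still smaller than it was originally, and only $s$ can be overloaded. So
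$$r(F)+w_v+w_{z_a}>1.$$
Adding the two inequalities, the load of the star is at least
$$r(C_a)+r(F)+w_v+w_{z_a}>2-w_{z_a}>3/2. \qquad ∎$$

*Proof of Proposition 3.* Put $c=\Delta+1/2$. We prove that $n\le cL+M$.

A star $X$ has $\Delta+2$ servers. By Lemma 4, this is at most $c\,w(X)+|S\cap X|$. It remains to prove the same bound for the set $\mathcal N'$ of nodes outside all stars.

Fix $\tau$. Each block is either contained in $\mathcal N'$ or consists of a single star center. Let $v\in\mathcal N'\setminus S$ be thin, and let $i$ be one of its clients. Every node other than $v$ on the path from $v$ to $h(i)$ is full, since otherwise moving $i$ there would improve $(\Lambda,\Gamma)$. Thus $h(i)$ lies in a block adjacent to $v$. This block is not a star center, because $v\in\mathcal N'$.

Form a bipartite graph between the blocks of $\mathcal N'$ that meet $S$ and the thin servers of $\mathcal N'\setminus S$, using adjacency in the tree. Consider a connected component with $k\ge1$ blocks, $a$ full nodes and $b$ thin servers. Counting its edges gives
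$$k+b-1\le(\Delta-1)a+2k,\qquad\text{so}\qquad a+b\le\Delta a+k+1.$$

If $a\ge2$, this yields $a+b\le ca+k$. If $a=1$, the only block is a single node $s\in S$, and all clients of the $b$ thin servers have home $s$. Since $s$ is not a star center, $b\le\Delta$. So $a+b\le ca+k$ again.

Each component contains at least $k$ full nodes of $S$. The servers of $\mathcal N'$ outside these components are full, medium, or thin members of $S$. The number of servers in $\mathcal N'$ is therefore at most
$$c\,|A\cap\mathcal N'|+|D\cap\mathcal N'|+|S\cap\mathcal N'|.$$
Since $c\ge2$, averaging with (3) gives the bound $c\,w(\mathcal N')+|S\cap\mathcal N'|$. ∎

Together with Section 3, Propositions 1–3 prove Theorem 1.

## 5 Complexity results

In this section there are no QoS or bandwidth constraints, and the input includes a valid *Upwards* solution.

### 5.1 Improving a given solution

**Theorem 2.** *With server capacities only, any valid Upwards solution can be transformed in polynomial time into one with at most*
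$$\Delta\left(\lceil L/W\rceil-1\right)+1\le\Delta(M-1)+1$$
*servers. In particular, this is a $\Delta$-approximation.*

*Proof.* Apply the following rules until neither is applicable.

1. If a server has an idle parent, move its bundle to the parent.
2. If a server and an ancestor server have total load at most $W$, merge their bundles at the ancestor.

Each step decreases the sum of the depths of the servers, so there are at most $|\mathcal N|^2$ steps. At the end, the $n$ servers form a subtree containing the root. Every ancestor–descendant pair in it has load greater than $W$.

This subtree contains at least $(n-1)/\Delta$ disjoint such pairs. To see this, take a deepest non-leaf $p$, and pair it with one of its children. If that is its only child, delete both. Otherwise, let one unpaired child take the place of $p$, and delete $p$ and its other children. Each step removes at most $\Delta$ vertices, preserves the degree bound, and creates no new ancestor relation. Continue until at most one vertex remains.

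The number of pairs is less than $L/W$, hence at most $\lceil L/W\rceil-1$. ∎

By Section 3.1, the inequality $U\le\Delta(M-1)+1$ is tight for every $M\ge2$.

### 5.2 No better guarantee is possible

**Theorem 3.** *Fix $\Delta\ge2$ and $k\ge2$. With server capacities only, it is NP-hard to distinguish $U=k$ from $U=\Delta(k-1)+1$, even when a valid Upwards solution is supplied.*

*Proof.* Let $\mathcal I_1$ be an instance of 2-PARTITION [10]. It consists of positive integers $a_1,\dots,a_m$ of sum $2B$, and asks for a subset of sum $B$.

The instance $\mathcal I_2$ uses the path and the $T=(\Delta-1)(k-1)$ teeth of Section 3.1. All other quantities are given in units of $T$ requests, so the teeth together contribute one unit.

- The capacity is $16B$.
- Node $s_1$ has clients of sizes $12B$, $4B-1$, $8B-1$ and $4a_1,\dots,4a_m$.
- Node $s_2$ has one client of size 1 and $k-2$ clients of size $16B$.

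We have $L=kW$. The supplied solution serves $12B$ and $4B-1$ at $s_1$. It serves the other clients of $s_1$, together with the client of size 1, at $s_2$. The clients of size $16B$ go to $s_3,\dots,s_k$, and every tooth serves its own client.

Consider a set of clients that fills $s_1$ exactly. Reasoning modulo 4, it contains neither $4B-1$ nor $8B-1$. It must then contain $12B$. So such a set exists if and only if $\mathcal I_1$ has a solution.

Suppose that $\mathcal I_1$ has a solution. Fill $s_1$, and put the clients of size $16B$ on $s_2,\dots,s_{k-1}$. Everything else fits at the root, so $U=k$.

Suppose that it has none. Then $s_1$ serves at most $W-T$ requests. The clients attached to the path issue $kW-T$ requests, so $s_1$ is used and they saturate $s_2,\dots,s_k$. Every tooth is a server, and $U=k+T$. ∎

For $k=2$, the reduction shows that it is hard to decide whether two replicas suffice or every node needs one. It uses large numbers, but the threshold $\Delta$ does not depend on them.

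**Theorem 4.** *Fix $\Delta\ge2$ and $\varepsilon>0$. With server capacities only, and a valid solution supplied, Upwards has no $(\Delta-\varepsilon)$-approximation running in time polynomial in the input size and $W$, unless P = NP.*

*Proof.* We use such an algorithm to solve 3-PARTITION, which is strongly NP-complete [10]. An instance $\mathcal I_1$ has integers $a_1,\dots,a_{3q}\in(B/4,B/2)$ of sum $qB$. It asks whether they fit into $q$ bins of capacity $B$.

We insert the items one at a time. Suppose that $a_1,\dots,a_t$ are packed, except for a set of total size $z$, where $1\le z<B$. Just after the insertion of $a_t$, we have $z=a_t$.

Put $K=\lceil\Delta q/\varepsilon\rceil$, $T=(\Delta-1)K$ and $W=BT$. Build $\mathcal I_2$ on a path of $q+K$ nodes.

- The lowest node has clients of sizes $Ta_1,\dots,Ta_t$.
- Each of the top $K$ nodes has $\Delta-1$ teeth and one client. This client has size $W-zT$ at the root, and size $W$ elsewhere.

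The current packing gives a valid solution. The bins are the lowest $q$ nodes, the omitted items go to the root, and all other clients use their parents.

In every solution, each of the top $K$ nodes serves its own client, by induction from the root. Among these nodes, only the root has room left, namely $zT$.

If $\mathcal I_1$ has a solution, the items fit on the lowest $q$ nodes, and the clients of the teeth fit at the root. The algorithm then returns at most $(\Delta-\varepsilon)(q+K)<\Delta K$ servers. So if it returns $\Delta K$ or more, we may reject $\mathcal I_1$.

Otherwise some tooth is idle, and its client is served at the root. The items served at the root then account for fewer than $zT$ requests. This gives a packing with a smaller value of $z$.

We repeat until $z=0$, and then insert the next item. After at most $3qB$ calls, we have either rejected $\mathcal I_1$ correctly or packed all its items. ∎

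## 6 Extension to larger servers and smaller clients

The examples of Section 3 leave no slack in the servers, and use clients comparable to $W$. We now give *Upwards* a capacity $W'\ge W$, and limit each client to a fraction of $W'$. The worst case can still be computed exactly.

**Theorem 5.** *Consider server capacities only. Let $\Delta\ge2$ and $j,k\ge1$ be integers, let $\alpha=W/W'\in(0,1]$ be rational, and put*
$$y=\max\left\{0,\ \left\lceil\big((j+1)\alpha-j\big)k\right\rceil-1\right\}.$$
*Suppose that $r_i\le W'/j$ for all clients, that Multiple has a solution with at most $k$ servers of capacity $W$, and that Upwards has a solution with capacity $W'$. Then Upwards has a solution with capacity $W'$ and at most*
$$k+(\Delta-1)y$$
*servers. Whenever $y\ge1$, some instance with these parameters needs exactly this many.*

In particular, $k$ servers always suffice when $W'/W\ge(j+1)k/(jk+1)$. For any smaller ratio, no bound independent of $\Delta$ exists.

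In the proof, we rescale so that $W'=1$, and put $\theta=j/(j+1)$.

### 6.1 Example

Assume that $y\ge1$. Then $y\le k-1$, $\alpha>\theta$, and $\theta k+(1-\theta)y<\alpha k$.

Let $\eta>0$ be a small rational, and put $a=1/(j+1)+\eta$. Take a path of $k$ nodes.

- The lowest node has $j(k-y)+y$ clients of size $a$.
- Each of the top $y$ nodes has $j$ clients of size $(1-a)/j$. It also has $\Delta-1$ teeth, whose clients now have size $\eta/\Delta$.

Under *Multiple*, each top node serves its own clients and those of its teeth, for a load below $\theta$. The clients of size $a$ can use the whole path. For small $\eta$,
$$L\le\theta k+(1-\theta)y+jk\eta\le\alpha k,$$
so the $k$ path nodes suffice.

Under *Upwards*, each of the lowest $k-y$ nodes serves at most $j$ clients. So at least $y$ clients of size $a$ go to the top $y$ nodes. Together with the clients attached there, $y$ such clients already saturate these nodes. Hence all path nodes and all teeth are servers. Placing $j$ clients on each lower node, and one client of size $a$ on each top node, gives a valid solution.

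Multiplying by a common denominator makes all quantities integral.

### 6.2 Proof of optimality

Call a set of nodes *closed* if it contains the ancestors of its members. By moving loads to idle parents, we may assume that the server set $S$ of the *Multiple* solution is closed.

Let $R\supseteq S$ be a smallest closed set that contains all servers of some *Upwards* solution. Put $E=R\setminus S$. We must show that $|E|\le(\Delta-1)y$, and may assume that $E\ne\emptyset$.

Let $Q$ consist of $E$ and its ancestors. The leaves of $Q$ belong to $E$, and are leaves of $R$. Let $I$ be the set of non-leaves of $Q$. It contains the root.

Among the *Upwards* solutions with servers in $R$, first maximize $\sum_{v\in R\setminus Q}\mathrm{depth}(v)\,w_v$. Subject to this, minimize $\sum_{v\in Q}\mathrm{depth}(v)\,w_v$. Call a client *large* if $r_i>1-\theta$, and *small* otherwise. A node of load at most $\theta$ serves at most $j-1$ large clients.

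**Lemma 5.**

*(a) If $z$ is a leaf of $Q$ and $u$ is a strict ancestor of $z$, then $w_u+w_z>1$.*

*(b) If $v\in R\setminus Q$ and $f_v>0$, then $w_v>\theta$.*

*(c) On a path towards the root, at most one node of $I$ has load at most $\theta$.*

*Proof.* (a) Otherwise we could move the bundle of $z$ to $u$, and delete $z$ from $R$.

(b) Suppose that $w_v\le\theta$. Let $i$ cross the link above $v$ and be served at $u$. Refill $v$, starting with $i$ and the large clients of $v$. These are at most $j$ clients, so they fit. Then add back the small clients of $v$ as long as they fit.

Either all of them fit, or the new load exceeds $\theta$. In both cases the load of $v$ has increased. The clients left over therefore total less than $r_i$, and can go to $u$. This increases the first sum, a contradiction.

(c) Suppose that $u,u'\in I$ both have load at most $\theta$, with $u$ below $u'$. A small client of $u$ could move to $u'$ and decrease the second sum. So $u$ has only large clients, at most $j-1$ of them, and has room for any further client. By (a), a leaf of $Q$ below $u$ has positive load. Moving one of its clients to $u$ decreases the second sum, a contradiction. ∎

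Assign each node of $I$ to a leaf of $Q$ below it, and let $\mu$ be the number of leaves used. The $p$ nodes assigned to a used leaf lie on one path. Apply Lemma 5(a) to the least loaded of them, and Lemma 5(c) to the others. Together with the leaf, they have load greater than $1+(p-1)\theta$. Summing gives
$$w(Q)>\theta|I|+(1-\theta)\mu. \tag{4}$$

**Lemma 6.** *The assignment can be chosen so that $Q$ has at most $(\Delta-1)\mu$ leaves.*

*Proof.* Suppose that $Q$ has $\lambda$ leaves, and $b$ nodes with at least two children in $Q$. Then $\lambda\le(\Delta-1)b+1$.

Order the children of each node. Assign each of these $b$ nodes to the leftmost leaf in the subtree of its second child. The resulting leaves are distinct, and none is the leftmost leaf of $Q$.

If some node has exactly one child in $Q$, choose the order so that the leftmost leaf of $Q$ lies below it, and assign it to that leaf. Complete the assignment arbitrarily. Then $\mu\ge b+1$, which suffices.

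Otherwise $\mu=b=|I|$, and we are done unless every node of $I$ has $\Delta$ children in $Q$. In that case, every child in $\mathcal N$ of a node of $I$ belongs to $Q$. Since $S$ is closed and contains no leaf of $Q$, we get $S\subseteq I$. Then (4) gives $L>|I|\ge|S|$, contradicting $L\le\alpha|S|$. ∎

Starting from $Q$, repeatedly add any node of $R$ that has positive flow and whose parent is already present. Call the resulting closed set $X$, and put $m=|X\cap S|$.

If a client is served in $X$, all its ancestors in $S$ belong to $X$. For ancestors above its server, this holds because $X$ is closed. For those below, it holds because $S$ is closed and the client contributes to every flow on the way. So *Multiple* serves these clients within $X\cap S$, and $w(X)\le\alpha m$.

Let $e=|E\cap I|$. We have $X\setminus Q\subseteq S$, so Lemma 5(b) and (4) give
$$\alpha m\ge w(X)>\theta(m+e)+(1-\theta)\mu\ge\theta m+(1-\theta)(e+\mu).$$
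Thus $0<e+\mu<\big((j+1)\alpha-j\big)m$. Since $m\le k$, we obtain $e+\mu\le y$. Finally, Lemma 6 gives
$$|E|\le e+(\Delta-1)\mu\le(\Delta-1)y.$$
This completes the proof of Theorem 5. ∎

## 7 Related work

The model and both policies are due to Benoit, Rehn and Robert [1]; see also the journal version [2]. With identical servers and capacity constraints only, they prove that *Multiple* is polynomial and that *Upwards* is strongly NP-complete. They also show that $\lceil L/W\rceil$ can be arbitrarily far from the optimum, using many small clients under separate nodes. Our teeth are borrowed from that example. The path of bins in Theorem 4 comes from their 3-PARTITION reduction. Their hardness result concerns the existence of a solution, whereas Theorems 3 and 4 concern the improvement of a known one.

The closest work is that of Benoit [3]. She characterizes instances on which the factor 2 holds whenever a single-server solution exists, and gives a procedure for them. We rely on the abstract of that paper, and claim no priority for the bare fact that the conjecture can fail. Our contribution is the exact worst case in each model, together with Theorems 2–5.

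Another line of work allows a replica on a client itself. An instance is then feasible as soon as $r_i\le W$ for all $i$, and a split client can be repaired with one dedicated replica. In that model, Benoit, Larchevêque and Renaud-Goud [4] give a 2-approximation without distance constraints, and a greedy algorithm whose ratio is linear in the degree with them. Arora et al. [5] obtain a constant ratio with distance constraints, and Aggarwal et al. [6] treat graphs of bounded treewidth. Theorem 2 is in the spirit of the degree bound of [4], and uses the familiar bin-packing argument on pairs that cannot be merged. Theorem 3 shows that degree-independent guarantees do not carry over to the original model, unless P = NP.

Trading capacity for integrality is a classical idea. The rounding of Lenstra, Shmoys and Tardos [7] removes all splitting at the price of one additional client per server. Dinitz, Garg and Goemans [8] prove an analogous result for link capacities. These results do not bound the number of servers when less extra capacity is available, which is the range covered by Theorem 5. For $j=1$, our threshold $2k/(k+1)$ equals the worst-case ratio between non-preemptive and preemptive makespans on $k$ identical machines, due to Braun and Schmidt [9].

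## 8 Conclusion

For identical servers and feasible instances, we have determined the worst-case cost of giving each client a single server, under every combination of QoS and bandwidth constraints. It is governed by the number of non-client children of a node, and QoS affects it more than bandwidth does. With server capacities only, two local rules already achieve the best guarantee that a polynomial algorithm can offer when improving a valid solution, unless P = NP.

Several questions remain. The proofs of Section 4 select extremal solutions and give no polynomial algorithms, so we do not know the exact approximation thresholds with QoS or bandwidth constraints. Our upper bounds remain valid if clients are counted in the degree, but our examples then have larger degree, and the exact constants may differ. It would also be useful to extend the trade-off of Theorem 5 to QoS constraints.
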